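# Counting Superstates: Minimax Regret and Sample Complexity for Reinforcement Learning in Filter-Stable POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-memory methods for partially observable Markov decision processes (POMDPs) replace the history by its last $\ell$ action–observation pairs, called a superstate. Filter stability makes a logarithmic window sufficient, but there are $n^\ell$ superstates, where $n=|\mathcal A||\mathcal O|$. Huang et al. (2026) obtain $\widetilde O(N^{5/6})$ regret with a neural critic, under further conditions on the iterates of their algorithm. We determine how much any learner can save on the superstate count under filter stability alone, when, as in that work, bounds may not depend on the number of hidden states. We prove three results for large fixed alphabets.

i) Every learner pays a factor of at least $n/\mathrm{polylog}(n)$ for each step of the window. Standard constructions give only $\max\{|\mathcal A|,|\mathcal O|\}$.

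ii) The polylogarithmic loss is unavoidable. For alphabets of polynomially related sizes, a near-optimal policy can be learned from polynomially fewer episodes than there are superstates.

iii) For such alphabets, discount factor $\gamma$ and forgetting rate $1-\rho$, the minimax regret exponent is
$$1-\frac{\log\frac1{\gamma(1-\rho)}}{\log n-\Theta(\log\log n)}.$$

## 1 Introduction

An agent that cannot see the state of its environment must act on its history. If the Bayes filter forgets its past geometrically, a short window of that history is nearly sufficient. The windows then form an approximate Markov decision process (MDP), the *superstate MDP*, to which standard reinforcement learning (RL) methods apply (Kara & Yüksel, 2023; Anjarlekar et al., 2025).

The number of superstates is exponential in the window length, which is a main reason to use function approximation. Existing theory leaves two gaps.

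1) Upper bounds either pay for the table of superstates or replace this cost by other quantities. The $\widetilde O(N^{5/6})$ regret of Huang et al. (2026) requires a bounded concentrability coefficient along the iterates and a bounded radius $R^\dagger$ for the approximating networks.

2) Statistical lower bounds for partially observable RL typically hide one action sequence. They raise $|\mathcal A|$ to the power of the window length, but not $|\mathcal O|$.

This leads to the following question.

> **(Q)**: Under filter stability alone, how much can any learner, neural or otherwise, save on the number of superstates?

A sharp lower bound faces two obstacles.

- **Parallel Search.** A policy can try different actions after different observations. A secret common to many observation strings can therefore be searched for in parallel. If the strings carry independent secrets, their values average out and the early actions stop mattering.
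- **Limited Amplitude.** A symbol seen $\ell$ steps ago can change a mean reward by at most $(1-\rho)^\ell$. A construction that loses a constant fraction of its value gap at each step cannot recover it by scaling up rewards, and gives the wrong exponent.

Our contributions are as follows.

- **A Lower Bound with Both Alphabets (Theorem 1).** We hide the value of each subtree by secret sharing among its children. Each level multiplies the learning cost by $n/\log^{2+o(1)}n$ and keeps a $1-O(1/\log n)$ fraction of the value gap. When $|\mathcal A|=|\mathcal O|$, this asymptotically doubles the exponent given by the standard constructions.
- **Fewer Episodes than Superstates (Theorem 2).** A recursive learner that gives extra samples to a random subset of the actions saves a polylogarithmic factor per level. So the natural lower bound $n^\ell$ is false.
- **The Minimax Exponents (Corollary 1).** The two bounds identify the leading term of the sample-complexity exponent for all large $n$. For polynomially related alphabets they also identify the order of the second term.

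## 2 Related Work

Three lines of work are closest to ours.

**1) Finite-Memory Learning.** Guarantees under filter stability appear in Kara & Yüksel (2023), Golowich et al. (2023), Anjarlekar et al. (2025) and Huang et al. (2026). Jordan & Kamgarpour (2026) estimate the superstate model from one trajectory. Kutay et al. (2026) study the limits of finite-memory control. We bound the samples needed to find a good policy, with no restriction on memory and no requirement to estimate the model.

**2) Lower Bounds under Partial Observability.** Combination locks give bounds exponential in the horizon with base $|\mathcal A|$ (Krishnamurthy et al., 2016; Jin et al., 2020). For $m$-step revealing POMDPs, Chen et al. (2023) obtain the factor $|\mathcal O|^{1/2}|\mathcal A|^{m-1}$, in which the observation alphabet enters once. Sharan et al. (2018) study the cost of windows for passive prediction. We know of no earlier statistical lower bound for filter-stable control whose base approaches $|\mathcal A||\mathcal O|$.

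**3) Query Complexity and Tree Search.** Our sharing scheme is known. It is the dual of the approximate-degree bound for OR (Nisan & Szegedy, 1994), read as secret sharing by Bogdanov et al. (2016). Wu & Yang (2019) use related moment matching for support estimation. Simulating a subproblem while rarely asking for its answer is an idea from query composition (Ben-David et al., 2022). Our learner draws on explicit exploration (Kearns & Singh, 2002), recursive sampling (Kearns et al., 2002) and the promotion of candidates across budgets (Li et al., 2018). The new parts are the recursive construction with its potential function, and the analysis showing that random promotion gains at every level.

## 3 Problem Statement and Preliminaries

**1) POMDP Model.** We use the model of Huang et al. (2026). It has finite sets $\mathcal S,\mathcal A,\mathcal O$, an initial law $\mathcal D$, transitions $P(s'\mid s,a)$, emissions $\Phi(o\mid s')$, rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. A history $H=(a_0,o_1,\dots,a_{t-1},o_t)$ of positive probability induces a belief $b_H$. Policies map histories to action distributions. We write $V^\pi$ and $V^*$ for values at the empty history.

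**2) Superstates and Filter Stability.** Let $\mathcal G_\ell(H)$ be the last $\ell$ pairs of $H$, or all of $H$ if it is shorter. Fix $\rho\in(0,1)$ and put $\lambda=1-\rho$.

**Assumption 1 (Filter Stability).** For every $\ell\ge1$, $\mathcal G_\ell(H)=\mathcal G_\ell(H')$ implies $\|b_H-b_{H'}\|_{\rm TV}\le\lambda^\ell$.

Let $\mathcal M$ be the class of POMDPs satisfying Assumption 1, with $\mathcal S$ finite but arbitrary. Write
$$\mathsf A=|\mathcal A|\ge2,\quad \mathsf O=|\mathcal O|\ge2,\quad n=\mathsf A\mathsf O,\quad \Lambda=\log\frac1{\gamma\lambda},\quad \theta=\frac{\log(1/\gamma)}{\Lambda}\in(0,1).$$

Theorem 1 of Huang et al. bounds the superstate approximation error by $O(\lambda^\ell)$. At the empty history this improves to $O((\gamma\lambda)^\ell)$, because the first $\ell$ steps are exact. The benchmark table for accuracy $\varepsilon$ therefore has about $\varepsilon^{-(\log n)/\Lambda}$ superstates.

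**3) Learning Protocol.** We use restart sampling: each episode begins at $\mathcal D$ and ends after each action with probability $1-\gamma$. The learner knows $\mathcal A,\mathcal O,\gamma,\rho$. It chooses a policy $\pi_i$ before episode $i$ and sees all observations and rewards.

Let $\mathcal N(\varepsilon)$ be the least number of episodes with which some learner outputs $\widehat\pi$ satisfying $\mathbb E[V^*-V^{\widehat\pi}]\le\varepsilon$ throughout $\mathcal M$. Define
$$\underline p=\liminf_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\log(1/\varepsilon)},\qquad \overline p=\limsup_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\log(1/\varepsilon)},\qquad R_N^*=\inf_{\rm learner}\sup_{\mathcal M}\sum_{i=1}^N\mathbb E[V^*-V^{\pi_i}].$$
These limits are taken with the alphabets fixed. Expansions of the exponents refer to $n\to\infty$ with $\gamma,\rho$ fixed.

Huang et al. count steps, of which an episode has $1/(1-\gamma)$ on average. They also score each policy by its surrogate value. For their window length, this changes the regret by $O(N^{2/3})$.

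## 4 Theory and Algorithm Design for Filter-Stable POMDPs

### 4.1 A Lower Bound with Both Alphabets

We first record what the standard constructions give. One hides an action sequence, and the other hides a bit behind each observation string.

**Proposition 1 (Baseline).** $\underline p\ge\log\max\{\mathsf A,\mathsf O\}/\Lambda$.

Our main result replaces the maximum by nearly the product.

**Theorem 1 (Superstate Lower Bound).** *Let $n$ exceed an absolute constant and let $\min\{\mathsf A,\mathsf O\}\ge\log^4n$. Put*
$$K=\frac{n}{56\log^2n\,\log\log n},\qquad \eta=\frac1{\log n}.$$
*For every $h\ge1$ and every learner using $N\le K^{h-1}/(2\lambda^{2h+2})$ episodes, some POMDP in $\mathcal M$ with at most $6\mathsf On^h$ states has*
$$\mathbb E[V^*-V^{\widehat\pi}]\ge\tfrac1{96}(\gamma\lambda)^{h+1}(1-6\eta)^{h-1}.$$

In these instances every Bayes update contracts total variation by $\lambda$. The theorem therefore also holds under the stronger uniform stability condition of Anjarlekar et al. (2025).

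Each subtree in the construction has a hidden type, high or low, which nearly determines its value. One level combines three mechanisms.

- **Sharing.** After each observation, the type is split into fresh random bits whose OR almost always equals the type. Maximizing over actions computes this OR, so the value gap survives.
- **Hiding.** Any $2\log_2\mathsf O$ of these bits are independent of the type. The learner must find many bits behind the *same* observation, but it cannot choose which observation occurs.
- **Dilution.** Only a few randomly chosen actions carry each bit.

The proofs are in Appendix A.

### 4.2 Learning with Fewer Episodes than Superstates

The learner works up to a depth $T$ and has two stages. Appendix B sets its parameters.

**1) Base Policy.** It explores a table of superstates and computes an optimal policy $\bar\pi$ of the estimated model. The window is too short for this table to certify the target accuracy.

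**2) Recursive Improvement.** It improves $\bar\pi$ with the two procedures below. A *visit* to $H$ is an episode that reaches $H$, and a procedure is paused between its visits. The integer $M$ is the sample size of an evaluation. The integer $D$ sets the extra budget given to randomly selected actions.

> **Algorithm 1: Decide$(H,N)$.**
> 1. If $|H|=T$ or $N<7\mathsf AM$, return $\bar\pi$. Otherwise set $u=N/(7\mathsf A)$.
> 2. A *trial of $a$ at scale $\xi$* runs Branch$(H,a,\xi u)$ afresh. It scores the resulting policy by its mean return over $M$ further visits.
> 3. Run a trial of every action at scale $1$.
> 4. Run a trial at scale $D$ for each action in a uniformly random set of size $\lceil\mathsf A/D\rceil$.
> 5. Run a trial at scale $\mathsf A$ for the action with the highest score so far.
> 6. Return the highest-scoring policy among all trials.

> **Algorithm 2: Branch$(H,a,N)$.**
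> 1. Play $a$ on $\lfloor N\rfloor$ visits to $H$.
> 2. For each $o$, use the visits that observe $o$ to run Decide$(Hao,2^i)$ for $i=0,1,\dots$ in turn. Pad run $i$ to exactly $2^i$ visits.
> 3. Return the policy that plays $a$ and then follows the last completed output for the observed $o$, or $\bar\pi$ if there is none.

Step 4 gains in one of two ways. If a competitor already scores as well as the optimal action would at scale $D$, the learner obtains that accuracy from the competitor. Otherwise the optimal action, with probability about $1/D$, takes the lead and receives the much larger budget of Step 5. Averaging over observations makes this occasional gain reliable enough to repeat at the next level.

**Theorem 2 (Upper Bound).** *For all sufficiently large $n$, $\overline p\le(\log n)/\Lambda+O(1)$. If also $\min\{\mathsf A,\mathsf O\}\ge n^c$ for a fixed $c>0$, then*
$$\overline p\le\frac{\log n-(\theta-o(1))\log\log n}{\Lambda}.$$

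### 4.3 Minimax Sample Complexity and Regret

**Corollary 1 (Minimax Exponents).** *For all alphabets, both $\underline p$ and $\overline p$ equal $(\log n)/\Lambda+O(\log\log n)$. If $\min\{\mathsf A,\mathsf O\}\ge n^c$ for a fixed $c>0$, then*
$$\frac{\log n-(2+o(1))\log\log n}{\Lambda}\le\underline p\le\overline p\le\frac{\log n-(\theta-o(1))\log\log n}{\Lambda}.$$
*In both cases, as $N\to\infty$,*
$$N^{1-1/\underline p-o(1)}\le R_N^*\le N^{1-1/(\overline p+1)+o(1)}.$$

The corollary has three consequences.

- **Leading Term.** The superstate table has the optimal exponent to first order. No choice of architecture, encoding or exploration rule improves it over $\mathcal M$.
- **Second Term.** For large polynomially related alphabets, the number of episodes needed is smaller than the table by a positive power of $1/\varepsilon$. Theorem 1 therefore cannot hold with $K$ proportional to $n$.
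- **The Exponent $5/6$.** Under bounded rewards and filter stability, the optimal regret exponent is $1-(1+o(1))\Lambda/\log n$. This does not contradict Huang et al. It measures how much of their rate rests on the additional conditions on concentrability and $R^\dagger$.

## 5 Conclusion

We showed that each step of the window costs $|\mathcal A||\mathcal O|$ in sample complexity up to a polylogarithmic factor, and that a factor of this kind can be saved. The results need large alphabets, and the threshold in Theorem 2 is far beyond practical sizes. The hard instances use a number of hidden states polynomial in $1/\varepsilon$. The coefficient of $\log\log n$, which lies between $\theta$ and $2$, remains open, as does the exact exponent for small alphabets.

# Appendix

## A Proof of the Lower Bounds

Throughout this appendix we let every episode reach time $h+1$, which can only help the learner.

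### A.1 Preliminaries

**Lemma 1 (Embedding).** *Let $\varphi:\mathcal A\times(\mathcal O\times\mathcal A)^h\to[-1,1]$ and $\Delta=\lambda^{h+1}$. Some POMDP in $\mathcal M$ with at most $6\mathsf On^h$ states behaves as follows. Observations are independent and uniform. The reward at time $h+1$ is Bernoulli with mean $\frac12(1+\Delta\varphi(a_0,o_1,\dots,o_h,a_h))$. All other rewards are independent fair bits. In particular,*
$$V^\pi=\text{const}+\tfrac12(\gamma\lambda)^{h+1}\,\mathbb E^\pi[\varphi].\tag{1}$$

*Proof.* A state is a triple $(u,o,c)$, where $u$ is either $\bot$ or a history of length at most $h$. The state emits $o$ and pays $c\in\{0,1\}$. Initially $u$ is empty and $c$ is fair. On action $a$, draw $o'$ uniformly and proceed as follows.

- If $u=\bot$, or otherwise with probability $\rho$, set $u'=\bot$ and draw a fair $c'$.
- Failing that, if $|u|<h$, set $u'=(u,a,o')$ and draw a fair $c'$.
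- Failing that, set $u'=\bot$ and draw $c'$ with mean $(1+\varphi(u,a))/2$.

The last case is reached with probability $\lambda^{h+1}$, which gives the stated rewards.

Each observation has probability $1/\mathsf O$ from every state. The Bayes update for $(a,o')$ is therefore multiplication by a stochastic matrix. Every row of this matrix dominates $\rho$ times the law of $(\bot,o',\text{fair bit})$. Hence each update contracts total variation by $\lambda$, and Assumption 1 follows. ∎

*Proof of Proposition 1.* First let $\varphi$ indicate one uniformly random action sequence. Until that sequence is played, the data agree with those for $\varphi=0$. Counting the output policy as one more episode gives $\mathbb E[\mathbb E^{\widehat\pi}\varphi]\le(N+1)/\mathsf A^{h+1}$.

Next draw independent signs $\xi(o_1,\dots,o_h)$. Let $\varphi=\xi$ if $a_h=1$ and $\varphi=-\xi$ otherwise. An unseen observation string contributes mean zero, so $\mathbb E[\mathbb E^{\widehat\pi}\varphi]\le N/\mathsf O^h$.

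In both cases the optimum is $1$. By (1), an error below $(\gamma\lambda)^{h+1}/4$ requires $N+1\ge\frac12\max\{\mathsf A,\mathsf O\}^h$. ∎

**Lemma 2 (Sharing; Nisan & Szegedy, 1994; Bogdanov et al., 2016).** *Let $k\ge1$, $\eta\in(0,1)$ and $m\ge3k^2/\eta$. There are distributions $\sigma_0,\sigma_1$ on $\{0,1\}^m$ that agree on every set of $k$ coordinates and satisfy $\sigma_0(\mathbf 0)-\sigma_1(\mathbf 0)\ge1-\eta$.*

*Proof.* Let $E$ be the uniform distance from the indicator of $\mathbf 0$ to the polynomials of degree at most $k$. Suppose $E<(1-\eta)/2$. Averaging a best approximation over coordinate permutations gives a univariate polynomial $f$ of degree at most $k$. It satisfies $f(0)-f(1)>\eta$ and $|f(i)-\frac12|\le1$ for $i=0,\dots,m$.

Let $d=\max_{[0,m]}|f'|>\eta$. Then $|f-\frac12|\le1+d/2$ on $[0,m]$. Markov's polynomial inequality gives $d\le(2k^2/m)(1+d/2)$. Hence $m<3k^2/\eta$, a contradiction.

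By duality, some $\psi$ with $\|\psi\|_1=1$ is orthogonal to all these polynomials and has $\psi(\mathbf 0)=E\ge(1-\eta)/2$. Take $\sigma_0=2\psi_+$ and $\sigma_1=2\psi_-$. ∎

**Fact 1 (Rio, 2009).** For independent centered random variables and $\kappa\ge2$, $\|\sum_iX_i\|_\kappa^2\le(\kappa-1)\sum_i\|X_i\|_\kappa^2$.

**Trees.** A tree of height $h$ is a map $x:(\mathcal O\times\mathcal A)^h\to[-1,1]$. Its subtrees are $x_{o,a}$. Its value is its label when $h=0$, and otherwise
$$v(x)=\frac1{\mathsf O}\sum_o\max_av(x_{o,a}).$$
A *visit* alternates uniform observations and learner-chosen actions. It ends with a random sign of mean $\Delta x(\text{path})$. A *pair* consists of distributions $F_0,F_1$ on trees, indexed by a *type* $b$. Write $v_b=\mathbb E_{F_b}v(x)$ and $\Gamma=v_1-v_0$.

**Simulators.** A simulator is a randomized procedure that answers visits and may at any moment *ask* for $b$. Until it asks, it has no access to $b$. For each $b$ and each adaptive learner, its transcript must have the same law as that of visits to a single tree $x\sim F_b$.

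A simulator *leaks at rate $\alpha$* if there is a function $Z\in[0,1]$ of its state between visits such that:

- $Z=0$ initially, and $Z=1$ once it has asked;
- from every reachable state, and for every rule choosing the actions, the next visit increases $Z$ by at most $\alpha$ in expectation.

Such a simulator asks within $N$ visits with probability at most $N\alpha$.

### A.2 The Recursive Construction

Assume the hypotheses of Theorem 1 and set
$$\kappa=\log_2\mathsf A,\quad k=\lceil2\log_2\mathsf O\rceil,\quad m=\lceil3k^2/\eta\rceil,\quad w=\lfloor\mathsf A/m\rfloor,\quad q=\frac{\log(1/\eta)}{w}.$$
For large $n$ we have $m\le28\log^2\mathsf O\,\log n$ and $w\ge\mathsf A/(2m)$. It follows that
$$\eta\le\tfrac1{12},\qquad q\le1,\qquad(1-q)^w\le\eta,\qquad\mathsf O\ge\frac{16\kappa}{\eta^2},\qquad\frac{\mathsf O\log\mathsf O}{q}\ge K.\tag{2}$$

**Lemma 3 (Hard Pairs).** *For every $\Delta\in(0,1)$ and $h\ge1$, there is a pair of height $h$ such that:*

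*(a) $\Gamma\ge\frac23(1-6\eta)^{h-1}$;*

*(b) $\|v(x)-v_b\|_\kappa\le\eta\Gamma$ under each $F_b$;*

*(c) some simulator leaks at rate $\Delta^2K^{-(h-1)}$.*

*Proof.* We use induction on $h$.

**Step 1. Height one.** Fix $\chi:\mathcal O\to\{-1,0,1\}$ with sum zero and at most one zero. Draw one uniform sign $\xi$. Set $x(o,a)=-\xi\chi(o)$ if $b=1$ and $a\ne1$, and $x(o,a)=\xi\chi(o)$ otherwise. The value is $0$ for type $0$ and a constant at least $2/3$ for type $1$. This proves (a) and (b).

Let $\omega=(o_i,a_i,y_i)_{i\le j}$ record $j$ visits, and let $L_b(\omega)$ be the likelihood of its signs given its observations and actions. Put $c=\sqrt{1-\Delta^2}$. The AM–GM inequality over the two values of $\xi$ gives
$$L_b(\omega)=\mathbb E_\xi\prod_{i\le j}\frac{1+\Delta y_ix(o_i,a_i)}2\ge(c/2)^j.$$
Define $L_b'(\omega)=L_b(\omega)-(c/2)^j\ge0$.

Until it has asked, the simulator answers each visit with a fair sign with probability $c$, and asks otherwise. Once it has asked, it answers $y$ with probability proportional to $L_b'(\omega y)$, where $\omega y$ is the record extended by the current visit.

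By induction on $j$, it produces $\omega$ without asking with weight $(c/2)^j$, and after asking with weight $L_b'(\omega)$. Indeed, the weight that has asked just before the next answer is
$$L_b'(\omega)+(1-c)(c/2)^j=\sum_yL_b'(\omega y).$$
So the transcript has the correct law. Let $Z$ be the indicator of having asked. The leak rate is $1-c\le\Delta^2$.

**Step 2. Adding a level.** Suppose $(F_0,F_1)$ satisfies the lemma, with leak rate $\alpha$. Partition $\mathcal A$ into $m$ groups of size at least $w$. Given the new type $b$, do the following independently for each $o$.

1. Draw *shares* $(y_{o,1},\dots,y_{o,m})\sim\sigma_b$.
2. For each action $a$, draw an independent $I_{o,a}\sim\mathrm{Bernoulli}(q)$. If $a$ lies in group $j$, set $t_{o,a}=I_{o,a}y_{o,j}$.
3. Draw the subtrees $x_{o,a}\sim F_{t_{o,a}}$ independently.

**Step 3. The value gap.** Let $t_o=\max_at_{o,a}$. If all shares are zero, then $t_o=0$. Otherwise $t_o=1$ with probability at least $1-\eta$, by (2). Lemma 2 gives
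$$\mathbb P(t_o=1\mid b=1)-\mathbb P(t_o=1\mid b=0)\ge1-2\eta.$$
Let $X_o=\max_av(x_{o,a})$. Since $v_1>v_0$, we have $|X_o-v_{t_o}|\le\max_a|v(x_{o,a})-v_{t_{o,a}}|$. By (b),
$$\|X_o-v_{t_o}\|_\kappa\le\mathsf A^{1/\kappa}\eta\Gamma=2\eta\Gamma.$$
The new gap therefore satisfies $\Gamma'\ge(1-2\eta)\Gamma-4\eta\Gamma=(1-6\eta)\Gamma$, which proves (a).

Also $\|X_o-\mathbb EX_o\|_\kappa\le\Gamma+4\eta\Gamma\le2\Gamma$. Given $b$, the $X_o$ are independent. By Fact 1 and (2), their average has centered $L^\kappa$ norm at most $2\Gamma\sqrt{\kappa/\mathsf O}\le\eta\Gamma/2\le\eta\Gamma'$. This proves (b).

**Step 4. The new simulator.** Given all types $t_{o,a}$, replace each subtree by an independent copy of the old simulator. Replacing them one at a time preserves the transcript law, because the rest of the system is an adaptive learner for the subtree being replaced.

Now defer the drawing of the types. When child $(o,a)$ asks, draw $I_{o,a}$. If it is $0$, answer $0$. Otherwise answer with the share of the child's group. If that share has not yet been drawn, draw it conditionally on the shares already drawn for $o$.

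By Lemma 2, the first $k$ shares drawn for each $o$ can be sampled without knowing $b$. The new simulator asks for $b$ when some observation first needs a $(k+1)$-st share.

**Step 5. The potential of a group.** Let $Z_{o,a}$ be the children's potentials. Put $W_{o,j}=1$ if share $y_{o,j}$ has been drawn. Otherwise put
$$W_{o,j}=\min\Big\{1,\ q\sum_aZ_{o,a}\Big\},$$
where the sum is over the children in group $j$ that have not asked.

We claim that a visit to a child in this group increases $W_{o,j}$ by at most $q\alpha$ in expectation. This is clear if $W_{o,j}=1$ or the child has already asked. Otherwise write $W_{o,j}=S+qZ$, where $Z$ is the visited child's potential, and let $Z'$ be its potential after the visit.

- If the child does not ask, the new group potential is at most $S+qZ'$.
- If it asks, then $Z'=1$, and the share is drawn with probability $q$. The expected new potential is $q+(1-q)S\le S+qZ'$.

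Since $\mathbb EZ'\le Z+\alpha$, the claim follows.

**Step 6. The potential of the tree.** Define
$$\Pi_o=\prod_{j=1}^m(1+W_{o,j}),\qquad\bar\Pi=\frac1{\mathsf O}\sum_o\Pi_o,\qquad Z^{\rm new}=\min\Big\{1,\frac{\log\bar\Pi}{\log\mathsf O}\Big\}.$$
Initially $\bar\Pi=1$, and always $\bar\Pi\ge1$. Once the simulator has asked, some $\Pi_o\ge2^{k+1}\ge\mathsf O^2$, so $Z^{\rm new}=1$.

A visit with first observation $o$ changes only one factor of $\Pi_o$. By Step 5, it increases $\Pi_o$ by at most $q\alpha\Pi_o$ in expectation. That observation is uniform, so $\bar\Pi$ increases by at most $q\alpha\bar\Pi/\mathsf O$ in expectation. By Jensen's inequality, $\log\bar\Pi$ increases by at most $q\alpha/\mathsf O$ in expectation. The new leak rate is thus at most $q\alpha/(\mathsf O\log\mathsf O)\le\alpha/K$, which proves (c). ∎

### A.3 Proof of Theorem 1

Apply Lemma 3 with $\Delta=\lambda^{h+1}$. Draw $b$ uniformly and $x\sim F_b$. In Lemma 1, take $\varphi=x$ when $a_0=1$, and $\varphi=(v_0+v_1)/2$ otherwise. Only episodes starting with action $1$ carry information about $b$, and each is one visit to $x$.

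Draw a first action from $\widehat\pi$, and let $\widehat b$ indicate that it equals $1$. The simulator asks with probability at most $N\Delta^2K^{-(h-1)}\le1/2$. On the event that it does not ask, $\widehat b$ is independent of $b$. Hence $\mathbb P(\widehat b\ne b)\ge1/4$.

By (b) and Chebyshev's inequality, $\mathbb P(|v(x)-v_b|>\Gamma/4)\le16\eta^2\le1/8$. So with probability at least $1/8$, the first action loses at least $\Gamma/4$ in the best attainable mean of $\varphi$. By (1),
$$\mathbb E[V^*-V^{\widehat\pi}]\ge(\gamma\lambda)^{h+1}\,\Gamma/64.$$
Substitute (a) and fix an instance that attains at least this average. ∎

## B Proof of the Upper Bound

### B.1 Preliminaries

For the first claim of Theorem 2, take $D=1$. For the second, take $D=\lfloor\log n/(\log\log n)^2\rfloor$. Put $\beta=1/\log n$ and define $s$ by
$$\gamma(1+2\beta)(336n/D)^s=1.\tag{3}$$
Then $s\sim\log(1/\gamma)/\log n$. For large $n$ we have $0<s<1$, $D\le\min\{\mathsf A,\mathsf O\}$, and
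$$D^s\le2,\qquad1-\frac{1-\mathsf A^{-s}}{2D}\le D^{-s},\qquad\text{either }D=1\text{ or }\mathsf O\ge2D/\beta^4.\tag{4}$$
The middle inequality is trivial for $D=1$. In the other case, $1-\mathsf A^{-s}$ is bounded below by a positive constant, while $1-D^{-s}\le s\log D=o(1/D)$.

Fix such an $n\ge1/\lambda$ and let $\varepsilon\to0$. Set
$$\Lambda'=s\log n+(1-s)\log\tfrac1\lambda,\qquad\ell=\Big\lceil\frac{\log(1/\varepsilon)}{\Lambda'}\Big\rceil,\qquad T=\Big\lceil\frac{\log(1/\varepsilon)}{\log(1/\gamma)}\Big\rceil,$$
and let $\zeta=\varepsilon/T$, $M=\lceil\varepsilon^{-3}\rceil$ and $\delta=2\lambda^\ell$. Since $\Lambda'\ge\log(1/\lambda)$, we have $\lambda^\ell\ge\lambda\varepsilon\ge\zeta$ for small $\varepsilon$.

In this appendix we drop rewards from time $T$ onward and multiply values by $1-\gamma$. Continuation values then lie in $[0,1]$, and truncation costs at most $\varepsilon$ at the root.

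An episode has at least $T$ actions with probability at least $\varepsilon$, independently of its content. We discard shorter episodes. Actions never depend on rewards from the current episode, so each visit to $H$ is a fresh continuation from $b_H$.

Given a base policy $\bar\pi$, let $g(H)=V^*(H)-V^{\bar\pi}(H)$. Define $U=0$ at depth $T$, and otherwise
$$U(H)=\max\Big\{g(H),\ \max_a\sum_o\mathbb P(o\mid H,a)\,U(Hao)\Big\}\in[0,1].$$

### B.2 The Base Policy

**Lemma 4 (Base Policy).** *With at most $n^\ell\varepsilon^{-6}$ retained episodes, one can compute $\bar\pi$ such that $U(\varnothing)\le20T\lambda^\ell$ with probability at least $1-2\varepsilon$.*

*Proof.* **Step 1. Estimation.** A *cell* is a triple $(|H|,\mathcal G_\ell(H),a)$ with $|H|<T$. There are at most $T\mathsf An^\ell$ cells. Store the first $M$ rewards and next observations seen in each cell, after which the cell is *full*.

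An episode contributes at most one sample to a cell. Given earlier episodes and the current action–observation history, the law of that sample is determined by $b_H$ and $a$. Apply Azuma's inequality with tolerance $\zeta$ to the reward and to each subset of $\mathcal O$, and then apply Assumption 1. Since $M\zeta^2\ge1/(\varepsilon T^2)$, the following holds except with probability $\varepsilon$. For every history in every full cell, the estimated mean reward is within $\delta$ of the truth, and the estimated observation law is within $\delta$ in total variation.

**Step 2. Exploration.** Form the empirical MDP on time–window pairs, terminating with zero reward at any cell that is not full. From any history and under any policy, it can be coupled with the true process until such a cell is reached. The coupling fails with probability at most $T\delta$.

While some policy reaches a non-full cell with model probability above $2T\delta$, run that policy. As long as the estimates are accurate, each such episode stores a new sample with probability at least $T\delta$. The expected number of these episodes is at most $\mathsf An^\ell M/\delta$. By Markov's inequality, a cap of $n^\ell\varepsilon^{-6}$ episodes adds at most $\varepsilon$ to the failure probability.

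**Step 3. The gap function.** Let $\phi(H)$ be the largest true probability of reaching a non-full cell from $H$ when exploration ends. Then $\phi(\varnothing)\le3T\delta$. Let $\bar\pi$ be optimal in the empirical MDP from every state.

By the coupling, the true and model values of any policy at $H$ differ by at most $\phi(H)+(T+1)\delta$. Hence $g\le2\phi+2(T+1)\delta$. Also $\phi(H)\ge\sum_o\mathbb P(o\mid H,a)\phi(Hao)$ for every $a$. Backward induction gives $U\le2\phi+2(T+1)\delta$, so $U(\varnothing)\le10T\delta$. ∎

### B.3 Recursive Improvement

Condition on $\bar\pi$. When $u\ge M$, Steps 3, 4 and 5 of Decide use at most $2\mathsf Au$, $3\mathsf Au$ and $2\mathsf Au$ visits. The procedure therefore respects its budget.

We analyze an *ideal run*, which makes two corrections at no cost.

1. A score that differs from the policy's true value by more than $\zeta$ is replaced by that value.
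2. In Branch$(H,a,N)$, write $P_o=\mathbb P(o\mid H,a)$ and $N_o=NP_o/16$. If no run for $o$ with budget at least $N_o$ was completed, use the output of a fresh ideal Decide$(Hao,N_o)$.

By Hoeffding's inequality, a given score needs correction with probability at most $2e^{-2M\zeta^2}$.

The second correction changes nothing when $N_o<7\mathsf AM$, since both outputs equal $\bar\pi$. Otherwise the number of visits observing $o$ has mean at least $8N_o$. By a Chernoff bound, it is at least $4N_o$ except with probability $e^{-M}$. The last completed budget is at least a quarter of that number, so no correction is then needed.

Each episode starts at most $T$ Branch calls and one evaluation. For a total budget polynomial in $1/\varepsilon$, the real and ideal runs therefore agree except with probability at most $\varepsilon$, once $\varepsilon$ is small.

Call a nonnegative random variable $X$ *$e$-controlled* if $\|(X-e)_+\|_2\le\beta e$. Decreasing $X$ or increasing $e$ preserves this property. It implies
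$$\|X\|_2\le(1+\beta)e,\qquad\mathbb P\big(X>(1+2\beta)e\big)\le\tfrac14.\tag{5}$$

Put $z_j=2\zeta(T-j)$. For $|H|=j$ and a returned policy $\pi$, define the excess gaps
$$X=\big(Q^*(H,a)-V^\pi(H)-z_{j+1}\big)_+\ \text{ for Branch},\qquad Y=\big(V^*(H)-V^\pi(H)-z_j\big)_+\ \text{ for Decide}.$$
Finally, set
$$e(H,N)=(DM/N)^s\,U(H)^{1-s},\qquad f(H,N)=e\big(H,N/(7\mathsf A)\big).$$

**Lemma 5 (Gain per Level).** *In the ideal run:*

*(a) for Branch$(H,a,N)$ with $N\ge1$, $X$ is $e(H,N)$-controlled;*

*(b) for Decide$(H,N)$ with $N>0$, $Y$ is $f(H,N)$-controlled and $\mathbb EY\le(1+2\beta)D^{-s}f(H,N)$.*

*Proof.* We use backward induction on the depth. At depth $T$, $Y=0$.

**Step 1. Part (a) implies part (b) at the same depth.** Write $f=f(H,N)$. If $N<7\mathsf AM$, then $Y\le g(H)\le U(H)^{1-s}\le D^{-s}f$, as required.

Otherwise let $a^*$ be an optimal action. Sample its three independent trials in advance, whether or not they are used. Their excess gaps $X_1,X_D,X_{\mathsf A}$ are controlled by $f$, $D^{-s}f$ and $\mathsf A^{-s}f$, respectively.

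Put $\bar V=V^*(H)-z_{j+1}-\zeta$. A trial of $a^*$ with excess gap $X$ scores at least $\bar V-X$. The returned policy satisfies
$$Y\le(\bar V-\text{highest score})_+.\tag{6}$$
In particular $Y\le X_1$, so $Y$ is $f$-controlled.

Generate the random set of size $J=\lceil\mathsf A/D\rceil$ as follows. First choose $J-1$ actions other than $a^*$ uniformly. Then add $a^*$ with probability $J/\mathsf A$, and otherwise add a uniformly chosen remaining action other than $a^*$.

Consider the scale-$1$ trials of all actions other than $a^*$, together with the scale-$D$ trials of the first $J-1$ chosen actions. Let $d$ be $\bar V$ minus their best score. Then $d$ is independent of the trials of $a^*$ and of whether $a^*$ is added. Condition on $d$.

- If $d\le(1+2\beta)D^{-s}f$, then (6) gives $Y\le(1+2\beta)D^{-s}f$.
- Otherwise let $G$ be the event that $a^*$ is added and $X_D\le(1+2\beta)D^{-s}f$. By (5), $\mathbb P(G)\ge1/(2D)$. On $G$, the action $a^*$ leads after Step 4, so $Y\le X_{\mathsf A}$. Off $G$ we still have $Y\le X_1$. Since $G$ is independent of $(X_1,X_{\mathsf A})$, (4) and (5) give
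$$\mathbb E[Y\mid d]\le(1+\beta)f\big[1-\mathbb P(G)(1-\mathsf A^{-s})\big]\le(1+\beta)D^{-s}f.$$

Averaging over $d$ proves (b).

**Step 2. Part (b) at depth $j+1$ implies part (a) at depth $j$.** Condition on the observation counts. The children's excess gaps $Y_o$ are then independent. They satisfy (b) with $f_o=f(Hao,N_o)$, because their budgets are at least $N_o$. The Bellman equation gives $X\le\gamma S$, where $S=\sum_oP_oY_o$. Put
$$\tau_o=P_of_o=(112\,\mathsf ADM/N)^s\,\big(P_oU(Hao)\big)^{1-s},$$
with $\tau_o=0$ when $P_o=0$.

Call the $\lceil\mathsf O/D\rceil$ observations with the largest $\tau_o$ *heavy*, and the others *light*. Define
$$E=\sum_{\rm heavy}\tau_o+D^{-s}\sum_{\rm light}\tau_o.$$
Using the bound on $\mathbb EY_o$ for light observations,
$$S-(1+2\beta)E\le\sum_{\rm heavy}P_o(Y_o-f_o)+\sum_{\rm light}P_o(Y_o-\mathbb EY_o).$$
By Minkowski's inequality, the positive part of the first sum has $L^2$ norm at most $\beta E$.

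If $D=1$, the second sum is empty. Otherwise each light $\tau_o$ is at most $DE/\mathsf O$, and their total is at most $D^sE\le2E$. By independence, (4) and (5), the second sum has variance at most
$$4\sum_{\rm light}\tau_o^2\le8DE^2/\mathsf O\le4\beta^4E^2.$$
Thus $\|(S-(1+2\beta)E)_+\|_2\le\beta E+2\beta^2E$, and $S$ is $(1+2\beta)E$-controlled.

Give weight $\omega_o=1$ to heavy observations and $\omega_o=1/D$ to light ones. These weights sum to at most $3\mathsf O/D$. Hölder's inequality and the definition of $U$ yield
$$\sum_o\omega_o^s\big(P_oU(Hao)\big)^{1-s}\le(3\mathsf O/D)^s\,U(H)^{1-s}.$$
Hence $E\le(336n/D)^se(H,N)$. By (3), $\gamma(1+2\beta)E\le e(H,N)$, which proves (a). ∎

### B.4 Proof of Theorem 2

Compute $\bar\pi$ by Lemma 4 and run Decide$(\varnothing,7\mathsf ADMn^\ell)$. On the event of Lemma 4, Lemma 5 gives
$$\mathbb EY\le2n^{-\ell s}(20T\lambda^\ell)^{1-s}\le40T\exp(-\ell\Lambda')\le40T\varepsilon.$$

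The two stages use at most $2n^\ell\varepsilon^{-6}$ retained episodes. By Markov's inequality, $n^\ell\varepsilon^{-8}$ episodes supply them except with probability $2\varepsilon$. Adding $z_0=2\varepsilon$, the truncation error and all failure probabilities, the expected gap is $O(\varepsilon\log(1/\varepsilon))$. Therefore
$$\overline p\le\frac{\log n}{\Lambda'}+8.$$

By (3),
$$\Lambda'=\Lambda+\theta\Lambda\,\frac{\log D}{\log n}+O\Big(\frac1{\log n}\Big).$$
Hence $\overline p\le(\log n-\theta\log D)/\Lambda+O(1)$. The two choices of $D$ give the two claims. ∎

## C Proof of Corollary 1

If $\min\{\mathsf A,\mathsf O\}\ge\log^4n$, letting $h\to\infty$ in Theorem 1 gives
$$\underline p\ge\frac{\log(K/\lambda^2)}{\Lambda-\log(1-6\eta)}\ge\frac{\log n-2\log\log n-\log\log\log n}{\Lambda}-O(1).$$
Otherwise $\max\{\mathsf A,\mathsf O\}\ge n/\log^4n$, and Proposition 1 gives $\underline p\ge(\log n-4\log\log n)/\Lambda$. Theorem 2 supplies the upper bounds.

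A uniformly random policy among $\pi_1,\dots,\pi_N$ has expected gap equal to the regret divided by $N$. Hence $R_N^*\ge N^{1-1/\underline p-o(1)}$.

Conversely, learning for $\mathcal N(\varepsilon)$ episodes and then following the output gives regret at most $\mathcal N(\varepsilon)/(1-\gamma)+N\varepsilon$. Taking $\varepsilon=N^{-1/(\overline p+1)}$ completes the proof. ∎
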